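# Permutation Equivariant Neural Networks for Tensors of Mixed Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear permutation equivariant maps between symmetric powers of $\mathbb R^n$ have an orbit basis and a diagram basis, both indexed by bipartitions. Many tensors, such as curvature tensors, instead satisfy linear relations among three or more entries, and their symmetrised diagrams are linearly dependent. We construct explicit orbit and diagram bases for the equivariant maps between any two Schur powers of shape $(p,q,1^c)$, for every $n$. These shapes include symmetric and antisymmetric tensors, all hooks, all two-row shapes, and every symmetry type of order at most five. The construction also covers multilinear layers with any number of further arguments of two-row or one-column shape. The bases are indexed by decorated vector partitions with at most $n$ blocks. The decorations do not depend on $n$, and no linear system has to be solved.

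## 1. Introduction

To build an equivariant network, one first needs a basis of its equivariant linear layers. Pearce-Crump (2025) gave two bases of $\operatorname{Hom}_{S_n}(S^k(\mathbb R^n),S^l(\mathbb R^n))$, indexed by the $(k,l)$-bipartitions with at most $n$ blocks. The proof uses the fact that $S_n$ permutes a basis of each symmetric power.

Full symmetry is only one of the symmetry types that a tensor can have. There is one type $S^\lambda(\mathbb R^n)$, called a Schur power, for each partition $\lambda$. For example, tensors of type $(2,2)$ can be described by the curvature identities

$$R_{ijkl}=-R_{jikl}=R_{klij},\qquad R_{ijkl}+R_{iklj}+R_{iljk}=0 .$$

Elasticity tensors have components of types $(4)$ and $(2,2)$, and piezoelectric tensors have components of types $(3)$ and $(2,1)$. For mixed types the orbit argument gives only a spanning set. Even counting the layers without cancellation is closely tied to the restriction problem for $S_n\subset GL_n$, which is open in general (Sarkar, 2026).

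We extend both bases from one-row shapes to

$$\operatorname{Hom}_{S_n}\bigl(S^\lambda(\mathbb R^n),S^\mu(\mathbb R^n)\bigr),\qquad \lambda_3\le 1,\quad \mu_3\le 1,$$

with no condition on $n$, on the first two rows, or on the number of rows (Theorems 4.5 and 5.1). The same theorems allow any number of further tensor factors of two-row or one-column shape. They therefore also cover tensor powers and products of symmetric and exterior powers. Each basis element is given by a finite recursion with rational coefficients, which is carried out once for all $n$.

## 2. Related Work

**Bases of Permutation Equivariant Maps.** For tensor powers, the bases are indexed by set partitions (Jones, 1994; Maron et al., 2019; Godfrey et al., 2023). Symmetric powers and their products are treated by Narayanan et al. (2019), Orellana & Zabrocki (2020), Wilson (2023a), Ormeño Bastías et al. (2024) and Pearce-Crump (2025). Wilson (2023b) adds exterior powers. In all these settings, $S_n$ permutes the monomial basis up to sign.

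**Restriction and Plethysm.** Counting rules for the restriction of $S^\lambda(\mathbb R^n)$ to $S_n$ have been given for hooks (Narayanan, 2024) and for at most three columns (Lee, 2025). Pak et al. (2025) count two-row plethysm coefficients by marked trees, building on identities of O'Hara, Zeilberger, Goodman–O'Hara and Kirillov–Reshetikhin. Our use of trees follows their idea. Gutiérrez et al. (2026) construct filtrations of certain $SL_2$-plethysms. These works concern multiplicities or filtrations, whereas we construct the equivariant maps.

Our proof combines the weight functions of Schechtman & Varchenko (1991), the filtration by diagonals of Feigin & Stoyanovsky (1993) (see also Ardonne & Kedem, 2007), and the counting theorem of Kirillov et al. (2002). We encode the rows below the second by additional antisymmetric variables, show that the resulting dimension bound is attained, and extract basis vectors from the filtration.

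## 3. Schur Powers of $\mathbb R^n$

Write $[n]=\{1,\dots,n\}$. Call a partition $\lambda$ **thin** if $\lambda_3\le1$. We write it as $(p,q,1^c)$, where $p\ge q\ge0$, and $c=0$ if $q=0$.

Let

$$A_n=\mathbb R[x_1,y_1,\dots,x_n,y_n]\otimes\Lambda(\theta_1,\dots,\theta_n).$$

An element of degree $(p,q,c)$ in $(x,y,\theta)$ is a tensor that is symmetric in its first $p$ slots, symmetric in the next $q$, and antisymmetric in the last $c$. Its **spin** is $p-q$. We make the monomials orthogonal, with $\|x^\alpha y^\beta\theta_{i_1}\cdots\theta_{i_c}\|^2=\alpha!\,\beta!$. Define

$$\mathsf e=\sum_i x_i\partial_{y_i},\qquad Q_x=\sum_i x_i\partial_{\theta_i},\qquad Q_y=\sum_i y_i\partial_{\theta_i}.$$

Their adjoints are $\mathsf f=\sum y_i\partial_{x_i}$, $Q_x^*=\sum\theta_i\partial_{x_i}$ and $Q_y^*=\sum\theta_i\partial_{y_i}$. Together with the three degree operators, they define an action of $\mathfrak{gl}(2|1)$. The operators $\mathsf e,\mathsf f$ generate an action of $\mathfrak{sl}_2$ whose weight is the spin.

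An element $F$ is **highest** if $\mathsf eF=Q_yF=0$. Then also $Q_xF=[\mathsf e,Q_y]F=0$.

**Theorem 3.1** (Howe duality; Cheng & Wang, 2001). *Under $GL_n\times\mathfrak{gl}(2|1)$, we have $A_n\cong\bigoplus_\lambda S^\lambda(\mathbb R^n)\otimes L(\lambda)$, summed over thin $\lambda=(p,q,1^c)$ with at most $n$ rows. Here $L(\lambda)$ is the irreducible module of highest weight $(p,q,c)$.*

The decomposition is defined over $\mathbb Q$. We therefore identify $S^\lambda(\mathbb R^n)$ with the highest elements of degree $(p,q,c)$, and say that they have **shape** $\lambda$. They form the $\lambda$-isotypic part of that degree. So the orthogonal projection onto highest elements is given in that degree by

$$\Pi=\frac{\chi^\lambda(1)}{k!}\sum_{\gamma\in S_k}\chi^\lambda(\gamma)\,\gamma,\qquad k=|\lambda|,\tag{1}$$

where $S_k$ permutes tensor slots and $\chi^\lambda$ is its irreducible character.

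**Definition 3.2.** A sequence $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^r)$ of thin partitions, with $r\ge2$, is **allowed** if each of $\lambda^2,\dots,\lambda^{r-1}$ has at most two rows or a single column. Put

$$\operatorname{Inv}_n(\boldsymbol\lambda)=\bigl(S^{\lambda^1}(\mathbb R^n)\otimes\dots\otimes S^{\lambda^r}(\mathbb R^n)\bigr)^{S_n}.$$

The inner product identifies this space with the equivariant multilinear maps from any $r-1$ of the factors to the remaining one. In particular, every thin pair is allowed, and $\operatorname{Inv}_n(\lambda,\mu)=\operatorname{Hom}_{S_n}(S^\lambda(\mathbb R^n),S^\mu(\mathbb R^n))$.

## 4. Orbit Basis of $\operatorname{Inv}_n(\boldsymbol\lambda)$

We first reduce to spaces that do not depend on $n$, and then construct their bases.

A **vector partition** $\pi$ is a multiset of nonzero vectors in $\mathbb Z_{\ge0}^r$, called **blocks**, with sum $(|\lambda^1|,\dots,|\lambda^r|)$. For $r=2$ it is a bipartition. Number the blocks $1,\dots,t$ so that equal blocks are consecutive. If the distinct blocks have multiplicities $m_1,\dots,m_s$, put $G_\pi=\prod_jS_{m_j}\le S_t$.

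Let $Z_i(\pi)$ consist of the elements of $S^{\lambda^i}(\mathbb R^t)$ whose total degree in $(x_b,y_b,\theta_b)$ is the $i$th entry of block $b$, for every $b$. Any map $\phi:[t]\to[n]$ gives a substitution of indices $\phi_*:A_t\to A_n$, which commutes with $\mathfrak{gl}(2|1)$. For $v\in\bigotimes_iZ_i(\pi)$, put

$$X(v)=\sum_{\phi\text{ injective}}\phi_*^{\otimes r}v .$$

**Proposition 4.1.** *The map $X$ is an isomorphism from $\bigoplus_\pi\bigl(\bigotimes_iZ_i(\pi)\bigr)^{G_\pi}$ to $\operatorname{Inv}_n(\boldsymbol\lambda)$, where $\pi$ has at most $n$ blocks.*

*Proof.* Grade $\bigotimes_iS^{\lambda^i}(\mathbb R^n)$ by the degree of each index in each factor. The group $S_n$ permutes the graded pieces, and its orbits correspond to the vector partitions with at most $n$ blocks. One piece in the orbit of $\pi$ is $\bigotimes_iZ_i(\pi)$. Its stabiliser is $G_\pi\times S_{n-t}$, and $S_{n-t}$ acts trivially on it. An invariant supported on this orbit is determined by its component in that piece, which must be $G_\pi$-invariant. For $G_\pi$-invariant $v$, this component of $X(v)$ is $|G_\pi|v$. ∎

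For $\nu\vdash m$, a **tabloid** is an ordered partition of $[m]$ into rows of sizes $\nu_1,\nu_2,\dots$. Let $\mathrm{Tab}^\nu$ have the tabloids as an orthonormal basis. Its $\nu$-isotypic part is the Specht module $V^\nu$.

A **triple** of size $m\ge1$ is $\omega=(\eta,a,\nu)$, with $\eta,\nu\vdash m$ and $a\ge0$. It is **one-sided** if $\eta$ or $\nu$ equals $(m)$. Put

$$M(\omega)=(V^\eta\otimes A_m^{(a)}\otimes V^\nu)^{S_m},$$

where $A_m^{(a)}$ has total degree $a$ in each $(x_b,y_b,\theta_b)$. For a list $\boldsymbol\omega$ of triples, let $M(\boldsymbol\omega)$ be the product of their spaces: we multiply the polynomials in disjoint variables and tensor the Specht factors. Let $Z_\lambda(\boldsymbol\omega)$ be its space of highest elements of shape $\lambda$.

Starting from tabloids and monomials, the orthogonal projection $\rho$ onto $Z_\lambda(\boldsymbol\omega)$ is explicit. It is the product of $\Pi$, the character projections onto the Specht modules, and the average over $\prod_jS_{m_j}$. These projections commute.

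Given $\pi$, choose partitions $\nu^i_j\vdash m_j$ for $0\le i\le r$, with $\nu^0_j=\nu^r_j=(m_j)$. Let $\boldsymbol\omega^i$ be the list of triples $(\nu^{i-1}_j,a_{ij},\nu^i_j)$, where $a_{ij}$ is the $i$th entry of the $j$th distinct block.

**Proposition 4.2.** *Contracting adjacent Specht factors gives an isomorphism*

$$\bigoplus_{(\nu^i_j)}\ \bigotimes_{i=1}^r Z_{\lambda^i}(\boldsymbol\omega^i)\ \longrightarrow\ \Bigl(\bigotimes_{i=1}^rZ_i(\pi)\Bigr)^{G_\pi}.$$

*Proof.* The irreducible real modules $V$ of $G=G_\pi$ are the tensor products of Specht modules. They are absolutely irreducible and self-dual. By Schur's lemma, contraction identifies $\bigoplus_V(B\otimes V)^G\otimes(V\otimes B')^G$ with $(B\otimes B')^G$ for all modules $B,B'$. Apply this $r-1$ times. ∎

It remains to find a basis of $Z_\lambda(\boldsymbol\omega)$, which is the main step. Fix a triple $(\eta,a,\nu)$ of size $m$ and an integer $c\ge0$. For $h\ge0$, put $N_h=\sum_{i>h}\nu_i$ and $N_{-h}=\sum_{i>h}\eta_i$. Introduce variables $z^h_1,\dots,z^h_{N_h}$ at each **level** $h\in\mathbb Z$, and further variables $w_1,\dots,w_c$.

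A sequence of injections $\iota_h:[N_h]\to[N_{h-1}]$, for $h\ge1$, links the variables of non-negative level into disjoint chains, one starting at each $z^0_i$. It determines the $\nu$-tabloid whose $j$th row contains those $i$ whose chain has $j$ variables. Put

$$\Psi^+_J=\sum_{\iota\text{ determining }J}\ \prod_{h\ge1}\prod_{i=1}^{N_h}\frac1{z^h_i-z^{h-1}_{\iota_h(i)}} .$$

Define $\Psi^-_I$ for $\eta$-tabloids in the same way, using the non-positive levels. On the part of $\mathrm{Tab}^\eta\otimes A_m^{(a)}\otimes\mathrm{Tab}^\nu$ of $\theta$-degree $c$, define a linear map by

$$W(I\otimes x^\alpha y^\beta\theta_{i_1}\cdots\theta_{i_c}\otimes J)=\Psi^-_I\,\Psi^+_J\,(z^0)^\beta\det\Bigl(\frac1{w_b-z^0_{i_{b'}}}\Bigr)_{b,b'\in[c]} .\tag{2}$$

A **configuration** $\kappa$ is a choice of partitions $\kappa^h\vdash N_h$. It splits each level into consecutive **strings**, whose lengths are the parts of $\kappa^h$. Let $\ell$ be the number of strings at level $0$, and let $m_{hj}$ be the number of strings of length $j$ at level $h$. Write $\sigma\wedge\tau$ for the smaller of the lengths of two strings. Let $\mathrm{ev}_\kappa$ replace all variables of each string $\sigma$ by one variable $u_\sigma$. Define

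$$\Gamma_\kappa F=\mathrm{ev}_\kappa W(F)\prod_{\operatorname{level}\sigma=\operatorname{level}\tau+1}(u_\sigma-u_\tau)^{\sigma\wedge\tau}\ \prod_{b=1}^c\ \prod_{\operatorname{level}\sigma=0}(w_b-u_\sigma),$$

$$\Delta_\kappa=\prod_{\{\sigma,\tau\}}(u_\sigma-u_\tau)^{2(\sigma\wedge\tau)}\prod_{b<b'}(w_b-w_{b'}),$$

where $\{\sigma,\tau\}$ runs over pairs of distinct strings of equal level. In each term of (2), the factors joining two adjacent levels form a matching, and each $w_b$ occurs in one factor. Hence $\Gamma_\kappa F$ is a polynomial.

Put $C_j(\kappa^h)=\sum_i\min(j,\kappa^h_i)$ and

$$P_{hj}=\delta_{h0}\bigl((a+2)j+c\bigr)+C_j(\kappa^{h-1})-2C_j(\kappa^h)+C_j(\kappa^{h+1}).\tag{3}$$

The **derived list** $\boldsymbol\omega(\kappa,c)$ consists of the triples $((m_{hj}),P_{hj},(m_{hj}))$ with $m_{hj}>0$, ordered by $(h,j)$, followed by $((c),\ell-2-c,(c))$ if $c>0$. It is defined only when all its middle entries are non-negative. Its indices correspond to the variables $u_\sigma$ and $w_b$.

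Finally, for a highest element $F$ of shape $(p,q,1^c)$, let $K(F)$ be the list

$$F,\qquad Q_y^*F,\qquad (p-q)Q_x^*F+Q_y^*\mathsf fF,\qquad Q_x^*Q_y^*F .$$

We omit the second and fourth entries if $q=0$, and the third if $p=q$.

> **Procedure: The Trees $T$ on a List and Their Vectors $b_T$.**
>
> 1. **Leaf.** A single triple $((1),a,(1))$ has one tree, with $b_T=x_1^a$. The empty list has one tree, with $b_T=1$.
>
> 2. **Coupling.** For two or more triples, choose a tree on the last triple and a tree on the list of the others. Call their vectors $F$ and $F'$, exchanging the names if only $F'$ has at least two rows. If $F$ has at least two rows, choose $F''\in K(F')$. Otherwise put $F''=F'$. Choose $0\le i\le\min(\operatorname{spin}F,\operatorname{spin}F'')$, and put
> $$b_T=\Pi(F\cdot\mathsf f^iF'').$$
>
> 3. **Clustering.** For a single triple of size $m\ge2$, choose $c\ge0$, with $c=0$ unless the triple is one-sided. Choose $\kappa$ such that $\boldsymbol\omega(\kappa,c)$ is defined, and a tree $T'$ on that list whose shape has at most two rows. Obtain $g_{T'}$ from $b_{T'}$ by setting each $x$ to $1$ and each $y$ to the corresponding $u_\sigma$ or $w_b$. Define $p,q$ by $p+q=ma-c$ and $p-q=\operatorname{spin}b_{T'}$. Put
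> $$b_T=\rho\Bigl(\sum_B\frac{(\Gamma_\kappa B,\ \Delta_\kappa g_{T'})}{\|B\|^2}\,B\Bigr).\tag{4}$$
> Here $B$ runs over the elements tabloid $\otimes$ monomial $\otimes$ tabloid, with monomial in $A_m^{(a)}$ of degree $(p,q,c)$. The pairing $(\cdot,\cdot)$ is the dot product of coefficient vectors.

A tree is the record of the choices made, and its **shape** is given by the degree of $b_T$. The available choices depend only on integers and shapes, so the trees can be listed without computing any vectors.

There are finitely many trees. Below a clustering step, every triple has $\eta=\nu=(m)$ and every step has $c=0$. Each triple derived from such a triple has smaller size, or has the same size and middle entry $a-2(m-1)$.

**Proposition 4.3.** *Let $\lambda$ be thin. Suppose that $\lambda$ has at most two rows, or that every triple of $\boldsymbol\omega$ is one-sided. Then the vectors $b_T$, over the trees $T$ on $\boldsymbol\omega$ of shape $\lambda$, form a basis of $Z_\lambda(\boldsymbol\omega)$.*

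The proof is in the Appendix.

One elementary case remains: $\lambda=(1^k)$ with $k\ge3$, when some triple $(\eta_j,a_j,\nu_j)$ is not one-sided. The relevant graded piece of the exterior power is zero unless all $a_j\le1$. Otherwise it is a line, on which $S_{m_j}$ acts by $\mathrm{sgn}^{a_j}$. So $Z_\lambda(\boldsymbol\omega)$ is a line if each $(a_j,\nu_j)$ is $(0,\eta_j)$ or $(1,\eta_j')$, where $\eta_j'$ is the conjugate partition, and is zero otherwise.

In this case we replace the procedure by assigning one tree or none, accordingly. The vector is

$$b_T=\rho(I\otimes x_{i_1}y_{i_2}\theta_{i_3}\cdots\theta_{i_k}\otimes J),$$

where $i_1<\dots<i_k$ are the indices of degree one. Here $I_j$ is the row tabloid of a fixed $\eta_j$-tableau, and $J_j$ is its row tabloid if $a_j=0$ and its column tabloid if $a_j=1$. This vector is nonzero. For $a_j=0$, a tabloid has nonzero projection to its Specht module. For $a_j=1$, the pair $(I_j,J_j)$ has trivial stabiliser, and $V^{\eta_j}$ is the only common constituent of $\mathrm{Tab}^{\eta_j}$ and $\mathrm{Tab}^{\eta_j'}\otimes\mathrm{sgn}$.

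**Definition 4.4.** A **decorated vector partition** $\hat\pi$ consists of a vector partition $\pi$, partitions $(\nu^i_j)$ as above, and a tree $T_i$ of shape $\lambda^i$ on each $\boldsymbol\omega^i$. Let $v_{\hat\pi}$ be the contraction of $b_{T_1}\otimes\dots\otimes b_{T_r}$, and put $X_{\hat\pi}=X(v_{\hat\pi})$.

**Theorem 4.5.** *For every allowed $\boldsymbol\lambda$ and every $n\ge1$, the elements $X_{\hat\pi}$, over the decorated vector partitions with at most $n$ blocks, form a basis of $\operatorname{Inv}_n(\boldsymbol\lambda)$. We call it the **orbit basis**. In particular, this gives a basis of $\operatorname{Hom}_{S_n}(S^\lambda(\mathbb R^n),S^\mu(\mathbb R^n))$ whenever $\lambda_3,\mu_3\le1$.*

*Proof.* All triples in $\boldsymbol\omega^1$ and $\boldsymbol\omega^r$ are one-sided. So Proposition 4.3 and the column case give a basis of every $Z_{\lambda^i}(\boldsymbol\omega^i)$. Apply Propositions 4.2 and 4.1. ∎

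**Remark 4.6.** If every shape has at most one row, each $Z_i(\pi)$ is spanned by one $G_\pi$-invariant monomial. Every $\pi$ then has exactly one decoration. For $r=2$ we recover the orbit basis of Pearce-Crump (2025), up to rescaling its elements.

**Example 4.7.** Let $\boldsymbol\lambda=((3,2,1),(2,1))$, and let $\pi$ consist of three copies of the block $[2,1]$. The output triple $(\nu,1,(3))$ has a tree of shape $(2,1)$ only for $\nu=(2,1)$, and then has exactly one.

For the input triple $((3),2,(2,1))$ we need $c=1$, and hence $\ell\ge3$. This forces $\kappa^0=(1,1,1)$ and $\kappa^1=(1)$. The middle entries of the derived list are $0,1,0$. This list has one tree, of spin $1$, which gives the shape $(3,2,1)$. So $\pi$ contributes exactly one layer for each $n\ge3$.

## 5. Diagram Basis of $\operatorname{Inv}_n(\boldsymbol\lambda)$

Allowing blocks to receive equal labels turns each layer into an unrestricted sum over indices. Put

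$$D_{\hat\pi}=\sum_{\phi:[t]\to[n]}\phi_*^{\otimes r}v_{\hat\pi}.$$

**Theorem 5.1.** *For every allowed $\boldsymbol\lambda$ and every $n\ge1$, the elements $D_{\hat\pi}$, over the decorated vector partitions with at most $n$ blocks, form a basis of $\operatorname{Inv}_n(\boldsymbol\lambda)$. We call it the **diagram basis**.*

*Proof.* The difference $D_{\hat\pi}-X_{\hat\pi}$ is invariant, and each of its monomials involves fewer than $t$ indices. It is therefore a combination of orbit basis elements with fewer than $t$ blocks. So the transition matrix is unitriangular. ∎

For symmetric powers, this sum counts labellings with multiplicity. It differs by a triangular change of basis from the diagram basis of Pearce-Crump (2025), in which every coarsening has coefficient one.

**Corollary 5.2.** *For thin $\lambda,\mu$, every equivariant weight matrix from $S^\lambda(\mathbb R^n)$ to $S^\mu(\mathbb R^n)$ is uniquely a linear combination of the $D_{\hat\pi}$ with at most $n$ blocks. The same list of formulas gives a basis for all $n\ge|\lambda|+|\mu|$.*

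**Example 5.3.** Consider maps from curvature tensors to vectors, so that $\boldsymbol\lambda=((2,2),(1))$. Five of the twelve $(4,1)$-bipartitions have a decoration, and each has exactly one. Up to scalars, the diagram basis is as follows.

| Bipartition | Output at index $i$ |
|---|---|
| $[2,1],[2,0]$ | $\sum_jR_{ijij}$ |
| $[2,1],[1,0],[1,0]$ | $\sum_{j,k}R_{ijik}$ |
| $[1,1],[2,0],[1,0]$ | $\sum_{j,k}R_{ijkj}$ |
| $[0,1],[2,0],[2,0]$ | $\sum_{j,k}R_{jkjk}$ |
| $[0,1],[2,0],[1,0],[1,0]$ | $\sum_{j,k,l}R_{jkjl}$ |

The layer has $1$, $4$ and $5$ weights for $n=2$, $n=3$ and $n\ge4$, respectively. A layer from unconstrained fourth-order tensors to vectors has $52$ weights for $n\ge5$.

## 6. Conclusion

The orbit and diagram bases for symmetric powers extend to all pairs of Schur powers of shape $(p,q,1^c)$, and to multilinear layers with further two-row or one-column arguments. Shapes containing $(2,2,2)$ are not covered. The vectors $v_{\hat\pi}$ are independent of $n$, but we do not claim that they can be computed in time polynomial in the tensor orders.

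## References

- Ardonne, E. and Kedem, R. Fusion products of Kirillov–Reshetikhin modules and fermionic multiplicity formulas. *J. Algebra* 308, 2007.
- Cheng, S.-J. and Wang, W. Howe duality for Lie superalgebras. *Compositio Math.* 128, 2001.
- Feigin, B. and Stoyanovsky, A. Quasi-particles models for the representations of Lie algebras and geometry of flag manifold. arXiv:hep-th/9308079, 1993.
- Godfrey, C., Rawson, M., Brown, D. and Kvinge, H. Fast computation of permutation equivariant layers with the partition algebra. arXiv:2303.06208, 2023.
- Gutiérrez, Á., Martínez, Á. L., Szwej, M. and Wildon, M. A field-independent filtration of plethystic modules for $SL_2(\mathbb F)$ that categorifies a product rule for the Cartan subalgebra of $\mathcal U_q(\mathfrak{sl}_2)$. arXiv:2607.06749, 2026.
- Jones, V. F. R. The Potts model and the symmetric group. In *Subfactors*, World Scientific, 1994.
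- Kirillov, A. N. An invitation to the generalized saturation conjecture. *Publ. RIMS* 40, 2004.
- Kirillov, A. N., Schilling, A. and Shimozono, M. A bijection between Littlewood–Richardson tableaux and rigged configurations. *Selecta Math.* 8, 2002. arXiv:math/9901037.
- Lee, M. Restriction coefficients for partitions with at most three columns. arXiv:2506.11837, 2025.
- Maron, H., Ben-Hamu, H., Shamir, N. and Lipman, Y. Invariant and equivariant graph networks. *ICLR*, 2019.
- Narayanan, S. Hook restriction coefficients. arXiv:2403.03443, 2024.
- Narayanan, S., Paul, D. and Srivastava, S. The multiset partition algebra. arXiv:1903.10809, 2019.
- Orellana, R. and Zabrocki, M. Howe duality of the symmetric group and a multiset partition algebra. arXiv:2007.07370, 2020.
- Ormeño Bastías, K., Martin, P. and Ryom-Hansen, S. On the spherical partition algebra. arXiv:2402.01890, 2024.
- Pak, I., Panova, G. and Swanson, J. P. A combinatorial interpretation for certain plethysm and Kronecker coefficients. arXiv:2511.02312, 2025.
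- Pearce-Crump, E. Permutation equivariant neural networks for symmetric tensors. *ICML*, 2025. arXiv:2503.11276.
- Sarkar, S. Stability of plethysm coefficients and modified polynomial induction. arXiv:2610.07929, 2026.
- Schechtman, V. and Varchenko, A. Arrangements of hyperplanes and Lie algebra homology. *Invent. Math.* 106, 1991.
- Wilson, A. A diagram-like basis for the multiset partition algebra. arXiv:2307.01353, 2023a.
- Wilson, A. Super multiset RSK and a mixed multiset partition algebra. arXiv:2308.07238, 2023b.

## A. Supplementary Proofs for Coupling

Let $F\neq0$ be highest of shape $(p,q,1^c)$, and put $d=p-q$. Let $L(F)$ be the irreducible module that it generates. The space $L^0(F)=\operatorname{span}_i\mathsf f^iF$ has dimension $d+1$. It is killed by $Q_x$ and $Q_y$, since $[\mathsf f,Q_x]=Q_y$ and $[\mathsf f,Q_y]=0$.

By Theorem 3.1, $M(\boldsymbol\omega)$ is the direct sum of the $L(F)$, as $F$ runs through any homogeneous basis of its highest elements.

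**Lemma A.1.** *If $q\ge1$, then $L(F)$ is freely generated by $L^0(F)$ over the exterior algebra $\Lambda(Q_x^*,Q_y^*)$. If $q=0$, then $L(F)\cong A_1^{(p)}$. In both cases, $K(F)$ is a basis of the kernel of $\mathsf e$ on $L(F)$.*

*Proof.* For $q=0$, Theorem 3.1 lets us take $F=x_1^p$, and the claims are immediate.

Let $q\ge1$. The map $\Lambda(Q_x^*,Q_y^*)\otimes L^0(F)\to L(F)$ is onto by the Poincaré–Birkhoff–Witt theorem. A nonzero kernel would contain $Q_x^*Q_y^*\otimes F_0$ for some $F_0\ne0$. Since $Q_x^*Q_y^*$ commutes with $\mathsf e$, this would give $Q_x^*Q_y^*F=0$. However, the anticommutators

$$\{Q_x,Q_x^*\}=\deg_x+\deg_\theta,\qquad\{Q_y,Q_y^*\}=\deg_y+\deg_\theta,\qquad\{Q_x,Q_y^*\}=\mathsf e$$

give $\|Q_x^*Q_y^*F\|^2=(p+c+1)(q+c)\|F\|^2\ne0$. So $L(F)$ is free.

Its $\mathfrak{sl}_2$-constituents therefore have highest weights $d,d+1,d-1,d$, with $d-1$ omitted if $d=0$. The entries of $K(F)$ are independent by freeness. They are killed by $\mathsf e$, because $[\mathsf e,Q_y^*]=0$, $[\mathsf e,Q_x^*]=-Q_y^*$ and $\mathsf e\mathsf fF=dF$. ∎

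**Lemma A.2.** *For nonzero homogeneous highest elements $F,F'$ in disjoint variables, the coupling rule gives a basis of the highest elements of $L=L(F)\cdot L(F')$.*

*Proof.* The highest elements form the orthogonal complement in $L$ of $\mathsf fL+Q_x^*L+Q_y^*L$. So it suffices to show that the products $F\cdot\mathsf f^iF''$ form a basis modulo this subspace.

Suppose that $F$ has at least two rows. By Lemma A.1, the map

$$\Lambda(Q_x^*,Q_y^*)\otimes\bigl(L^0(F)\cdot L(F')\bigr)\to L$$

is unitriangular with respect to the $\theta$-degree in $L(F)$, and so is bijective. Hence $L/(Q_x^*L+Q_y^*L)\cong L^0(F)\otimes L(F')$ as an $\mathfrak{sl}_2$-module.

Split $L(F')$ into the $\mathfrak{sl}_2$-modules generated by the $F''\in K(F')$. Modulo the image of $\mathsf f$, every power of $\mathsf f$ can be moved to the second factor, so the elements $F\cdot\mathsf f^iF''$ span. By the Clebsch–Gordan rule, the quotient of the summand for $F''$ has dimension one in the weight indexed by $i$ if $i\le\min(\operatorname{spin}F,\operatorname{spin}F'')$, and zero otherwise.

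If both shapes have at most one row, $L$ is isomorphic to a submodule of $A_2$. Its highest elements have $\theta$-degree zero by Theorem 3.1. The same Clebsch–Gordan argument applies to $L^0(F)\cdot L^0(F')$. ∎

## B. Supplementary Proofs for Clustering

Fix $\omega=(\eta,a,\nu)$ and $c$. Let $U_c$ be the sum of the $L^0(F)$ over homogeneous highest $F\in M(\omega)$ of $\theta$-degree $c$. The degree of a rational function in a variable means the degree of its numerator minus that of its denominator.

**Lemma B.1.** *Let $F\in U_c$.*

1. *$W(F)$ is symmetric within each level and antisymmetric in the $w_b$. It vanishes only if $F=0$.*
2. *It has degree at most $a$ in each $z^0_i$, at most $-2$ in each $z^h_i$ with $h\ne0$, and at most $-3$ in each $w_b$.*
3. *If $\mathsf eF=0$, it is unchanged when the same constant is added to all variables.*

*Proof.* (1) Symmetry at level $0$ follows from the $S_m$-invariance of $F$. The other symmetries hold by (2).

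In each term, every $w_b$ and every variable at an outermost nonzero level occurs in exactly one factor. Uniqueness of partial fractions separates the terms according to these factors. Repeating this inwards shows that the products of reciprocals for different chain systems and different ordered tuples of $\theta$-indices are independent over $\mathbb R(z^0)$. Every tabloid arises from a chain system, and the exponents of $x$ are determined by homogeneity. Hence $W$ is injective.

(2) The bound at level $0$ holds term by term. Expand the determinant along its first row, and use $(w_1-z)^{-1}=w_1^{-1}+zw_1^{-2}+\cdots$. The coefficients of $w_1^{-1}$ and $w_1^{-2}$ are $W(Q_xF)$ and $W(Q_yF)$, formed with $w_2,\dots,w_c$. Both vanish.

Let $h\ge1$ and $v=\sum_Jv_JJ\in V^\nu$. The variable $z=z^h_{N_h}$ occurs in two factors of a term of $\Psi_J^+$, unless it ends its chain. In that case it occurs in one, and deleting it moves one entry of $J$ from row $h+1$ to row $h$. So the coefficient of $z^{-1}$ at infinity in $\sum_Jv_J\Psi_J^+$ is $\sum_{J'}(\psi v)_{J'}\Psi^+_{J'}$, where $\psi$ is the equivariant map that makes such a move in all possible ways.

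The sorted row sizes of $J'$ strictly dominate $\nu$. By Young's rule, $\psi(V^\nu)=0$. This proves the bound at positive levels, and negative levels are treated identically.

(3) Under (2), $\mathsf e$ acts as $\sum_i\partial/\partial z_i^0$ on the polynomial coefficients. All other factors depend only on differences. ∎

Let $\mathcal P(\kappa,c)$ be the space of polynomials in the $u_\sigma$ and $w_b$ that satisfy two conditions:

- They are symmetric in the strings of level $h$ and length $j$, with degree at most $P_{hj}$ in each.
- They are symmetric in the $w_b$, with degree at most $\ell-2-c$ in each.

This space is zero if the derived list is undefined. Otherwise it is the $\theta$-free part of $M(\boldsymbol\omega(\kappa,c))$ with $x=1$. Its highest elements are the translation invariant ones. The spin of a homogeneous $g$ is the sum of the degree bounds of all variables, minus $2\deg g$.

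Order the configurations lexicographically by level, using the lexicographic order on partitions.

**Lemma B.2.** *Suppose that $F\in U_c$ satisfies $\mathrm{ev}_{\kappa'}W(F)=0$ for all $\kappa'>\kappa$. Then $\Gamma_\kappa F=\Delta_\kappa g$ with $g\in\mathcal P(\kappa,c)$. The map $F\mapsto g$ preserves spin and sends highest elements to highest elements.*

*Proof.* Take distinct strings $\sigma,\tau$ of equal level, with lengths $j\ge j'$. Evaluate all strings except $\tau$, and call its variables $v_1,\dots,v_{j'}$. Setting $v_1=u_\sigma$ replaces the parts $j,j'$ by $j+1,1^{j'-1}$. This is a larger configuration, so the result is zero.

By symmetry, the $v_1$-derivative at $v_1=u_\sigma$ is $1/(j+1)$ times the $u_\sigma$-derivative of this zero function. So there is a double zero at each $v_i=u_\sigma$. No denominator joins two variables of equal level. Hence $(u_\sigma-u_\tau)^{2j'}$ divides $\Gamma_\kappa F$. Antisymmetry in the $w_b$ supplies the remaining factors of $\Delta_\kappa$.

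The symmetries of $g$ follow from Lemma B.1(1). Let $\sigma$ have level $h$ and length $j$. By Lemma B.1(2), $\mathrm{ev}_\kappa W(F)$ has degree at most $\delta_{h0}(a+2)j-2j$ in $u_\sigma$. The multiplier in $\Gamma_\kappa$ adds $C_j(\kappa^{h-1})+C_j(\kappa^{h+1})+c\,\delta_{h0}$. Division by $\Delta_\kappa$ subtracts $2C_j(\kappa^h)-2j$. The total is $P_{hj}$. The corresponding bound in $w_b$ is $-3+\ell-(c-1)$.

To compare spins, let $N=\sum_{h\ne0}N_h$. Let $B_1$ and $B_0$ be the sums of $\sigma\wedge\tau$ over unordered pairs of distinct strings at adjacent and at equal levels, respectively. If $F$ has $y$-degree $q$, then

$$\deg g=q-c-N+B_1+c\ell-2B_0-\binom c2 .$$

The sum of the degree bounds is

$$am-2N+2B_1-4B_0+c\ell+c(\ell-2-c).$$

So $g$ has spin $am-c-2q$, which is the spin of $F$. The last claim follows from Lemma B.1(3). ∎

## C. Counting Configurations

We now show that Lemma B.2 accounts for all constraints on $g$.

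**Theorem C.1** (Kirillov et al., 2002, Theorem 2.10, transposed and at $q=1$). *Let $R_1,R_2,\dots$ be finitely many rectangular partitions, and let $\Lambda$ be a partition of their total size. The coefficient of the Schur function $s_\Lambda$ in $\prod_is_{R_i}$ is*

$$\sum_\kappa\prod_{h,j\ge1}\binom{p_{hj}+m_{hj}}{m_{hj}} .$$

*Here $\kappa^0=\varnothing$, the partition $\kappa^h$ has $m_{hj}$ parts equal to $j$, and $|\kappa^h|$ is the number of boxes of $\Lambda$ below row $h$ minus the total number of such boxes in the $R_i$. The numbers*

$$p_{hj}=C_j(\kappa^{h-1})-2C_j(\kappa^h)+C_j(\kappa^{h+1})+\sum_{R_i\text{ has }h\text{ rows}}\min(j,\operatorname{width}R_i)$$

*are all required to be non-negative.*

As is standard, it suffices to require $p_{hj}\ge0$ when $m_{hj}>0$. Indeed, $p_{hj}$ is concave in $j$ on every interval whose interior contains no part of $\kappa^h$. It is $0$ at $j=0$, and equals $\Lambda_h-\Lambda_{h+1}\ge0$ for large $j$.

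For our configurations, put

$$\mathcal R_c(\kappa)=\prod_{m_{hj}>0}\binom{P_{hj}+m_{hj}}{m_{hj}},$$

where a factor with $P_{hj}<0$ is zero. Applying Theorem C.1 to one-row rectangles gives the following fact.

**(K)** For fixed $\kappa^0$, the product of the factors at positive levels, summed over those levels, is the Kostka number $K_{\nu,\kappa^0}$. The negative levels likewise give $K_{\eta,\kappa^0}$.

Let $\Omega=\prod_{i,j}(1-X_iY_j)^{-1}$ and $E=\sum_{i\ge0}e_i(X)e_i(Y)$, where the $e_i$ are the elementary symmetric functions. Square brackets denote coefficient extraction. The case $c=0$ of the next identity goes back to Kirillov (2004).

**Lemma C.2.** *For every triple and every $c\ge0$,*

$$\sum_\kappa\mathcal R_c(\kappa)=[s_\eta(X)s_\nu(Y)]\ \Omega^{a+1}E^c .$$

*Proof.* Apply Theorem C.1 to $a+2$ squares $(m^m)$ and $c$ columns $(1^m)$. Put $b=(a+2)m+c$ and

$$\Lambda=(b-\eta_m,\dots,b-\eta_1,\nu_1,\dots,\nu_m).$$

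Level $m+h$ of that theorem has size $N_h$, and $p_{m+h,j}=P_{hj}$ for $j\le m$. So the left side is the coefficient of $s_\Lambda$ in $s_{(m^m)}\Phi$, where $\Phi=s_{(m^m)}^{a+1}e_m^c$.

Use variables $\xi_1,\dots,\xi_m,Y_1,\dots,Y_m$, and put $X_i=\xi_i^{-1}$ and $\Xi=\prod_i\xi_i$. Then

$$s_{(m^m)}(\xi,Y)=\Xi^m\sum_{\gamma\subseteq(m^m)}s_\gamma(X)s_\gamma(Y),\qquad e_m(\xi,Y)=\Xi E .$$

By the Cauchy identity, $\Phi$ agrees with $\Xi^{b-m}\Omega^{a+1}E^c$ through $Y$-degree $m$.

Let $\delta=(2m-1,\dots,0)$. The required coefficient is that of the monomial with exponent $\Lambda+\delta$ in $\Phi$ times the alternant with exponent $(m^m)+\delta$. This monomial has $Y$-degree $m+\binom m2$.

A term of the alternant that gives one of its $m$ largest exponents to a $Y$-variable has $Y$-degree at least $2m+\binom{m-1}2$, which is larger. The other terms sum to $\Xi^{2m}$ times the Vandermonde determinants in $\xi$ and in $Y$. We therefore extract from $\Phi$ the coefficient of

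$$s_{(b-m-\eta_m,\dots,b-m-\eta_1)}(\xi)\,s_\nu(Y)=\Xi^{b-m}s_\eta(X)s_\nu(Y).$$

This is the stated coefficient. ∎

**Lemma C.3.** *If $c=0$ or $\omega$ is one-sided, then $\dim U_c=\sum_\kappa\dim\mathcal P(\kappa,c)$.*

*Proof.* Record the $\theta$-degree by a variable $\zeta$. The graded trace of a permutation on $A_m^{(a)}$ is the product of $a+1-a(-\zeta)^j$ over its cycles, where $j$ is the cycle length.

The space $U_0$ is the whole $\theta$-free part of $M(\omega)$. By the Frobenius character formula, its dimension is $[s_\eta(X)s_\nu(Y)]\Omega^{a+1}$. Since $\dim\mathcal P(\kappa,0)=\mathcal R_0(\kappa)$, Lemma C.2 proves the case $c=0$.

For the other case, assume by symmetry that $\eta=(m)$, so that there are no negative levels. Put $H=\prod_j(1-Y_j)^{-1}$ and $G=\prod_j(1+\zeta Y_j)$. The same trace formula gives

$$\dim_\zeta M(\omega)=[s_\nu]\,H^{a+1}G^a.\tag{5}$$

*Step 1.* For $0\le i\le c$, we claim that

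$$\sum_\kappa\binom{\ell-1}{i}\mathcal R_c(\kappa)=[s_{(m-i,1^i)}(X)s_\nu(Y)]\ \Omega^{a+1}E^{c-i}.\tag{6}$$

If $i\ge m$, the left side is zero, and we read the right side as zero. Otherwise, apply Lemma C.2 to $((m-i,1^i),a,\nu)$, with $c-i$ in place of $c$.

By (K), the factors at negative levels have total $K_{(m-i,1^i),\kappa^0}=\binom{\ell-1}i$. The choice $\kappa^{-h}=(1^{i+1-h})$, for $1\le h\le i$, already contributes this amount: it has $P_{-1,1}=\ell-1-i$ and $P_{-h,1}=0$ for $2\le h\le i$. All contributions are non-negative, so every other choice contributes zero. This choice adds $i$ to each $P_{0j}$, which restores $c-i$ to $c$. This proves (6).

*Step 2.* Specialise the $j$th power sum of $X$ to $1-(-\zeta)^j$. This sends $s_{(m-i,1^i)}$ to $\zeta^i(1+\zeta)$, and every other Schur function of degree $m$ to zero. It sends $\Omega$ to $HG$, and $E$ to

$$\bar E=1+(1+\zeta)(G-1)/\zeta,\qquad\text{so that}\qquad1+\zeta\bar E=(1+\zeta)G .$$

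The right side of (6) is therefore $[\zeta^is_\nu]\,(HG)^{a+1}\bar E^{c-i}/(1+\zeta)$.

We have $\binom{\ell-2}c=\sum_{i=0}^c(-1)^{c-i}\binom{\ell-1}i$, where $\binom{-1}c=(-1)^c$. The alternating sum of (6) thus gives

$$\sum_\kappa\binom{\ell-2}c\mathcal R_c(\kappa)=[\zeta^cs_\nu]\frac{(HG)^{a+1}}{(1+\zeta)(1+\zeta\bar E)}=[\zeta^c]\frac{\dim_\zeta M(\omega)}{(1+\zeta)^2},\tag{7}$$

where the last equality uses (5).

*Step 3.* By Lemma A.1, a constituent of shape $(p,q,1^{c'})$ with $q\ge1$ has graded dimension $(p-q+1)\zeta^{c'}(1+\zeta)^2$. A constituent with $q=0$ is generated by $x_1^a\cdots x_m^a$. It occurs once if $\nu=(m)$, and not otherwise. Its graded dimension is $ma+1+ma\zeta$. For $c\ge1$, the right side of (7) is therefore

$$\dim U_c+\delta_{\nu,(m)}(-1)^c(ma+c+1).$$

On the left side, the terms with $\ell=1$ vanish unless $\nu=(m)$, by (K). If $\nu=(m)$, there is one such term, with $P_{0m}=ma+c$, and it equals $(-1)^c(ma+c+1)$. These two exceptional terms cancel.

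Finally, for $c\ge1$, the dimension of $\mathcal P(\kappa,c)$ is $\binom{\ell-2}c\mathcal R_c(\kappa)$ if $\ell\ge2$, and zero if $\ell=1$. ∎

## D. Proof of Proposition 4.3

*Leaves.* The only highest elements of $A_1^{(a)}$ are the multiples of $x_1^a$. The empty list is trivial.

*Coupling.* Suppose that the proposition holds for each triple of a list. Decompose their spaces into the modules $L(F)$, and apply Lemma A.2 repeatedly. This proves the proposition for the list. If $\lambda$ has at most two rows, constituents of positive $\theta$-degree cannot contribute, so only the two-row statement is needed for the individual triples.

*Clustering.* Let $\omega$ be a single triple of size at least two, with $c=0$ or $\omega$ one-sided. Assume the two-row statement for its derived lists.

Filter $U_c$ by the graded subspaces

$$U_c^{\le\kappa}=\{F:\mathrm{ev}_{\kappa'}W(F)=0\text{ for all }\kappa'>\kappa\}.$$

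Lemma B.2 gives a spin-preserving map $U_c^{\le\kappa}\to\mathcal P(\kappa,c)$, whose kernel is the preceding subspace. For the smallest configuration, all strings have length one, so the kernel is zero by Lemma B.1(1). By Lemma C.3, all these maps are onto.

Hence $U_c$ and $\bigoplus_\kappa\mathcal P(\kappa,c)$ have the same $\mathfrak{sl}_2$-character. Their spaces of highest elements therefore have the same dimension in each spin. By assumption, the $g_{T'}$ form a basis of the highest elements of $\mathcal P(\kappa,c)$. So every degree $(p,q,c)$ in the clustering rule is that of a thin partition $\lambda$, and the number of trees of shape $\lambda$ is $\dim Z_\lambda(\omega)$.

It remains to show that their vectors span. Let $0\ne F\in Z_\lambda(\omega)$, and take the largest $\kappa$ with $\mathrm{ev}_\kappa W(F)\ne0$. By Lemma B.2, $\Gamma_\kappa F=\Delta_\kappa g$ for a nonzero highest $g$ of the same spin. This $g$ is a combination of the $g_{T'}$ of that spin. Since $(\Delta_\kappa g,\Delta_\kappa g)>0$, one of them satisfies $(\Gamma_\kappa F,\Delta_\kappa g_{T'})\ne0$.

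By (4), this number is $\langle F,b_T\rangle$ for the tree $T=(c,\kappa,T')$. So no nonzero element of $Z_\lambda(\omega)$ is orthogonal to all the $b_T$. They span, and by the count they form a basis.

*Induction.* First take triples $((m),a,(m))$ and shapes with at most two rows. Their derived triples have lexicographically smaller $(m,a)$, so the three steps above prove this case by induction. Every derived list consists of such triples. One further application of clustering and coupling proves the proposition in general. ∎
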